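\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, tikz}
\usepackage[round,comma]{natbib}

\newcommand{\lra}{\leftrightarrow}
\newtheorem{theorem}{Theorem}

\title{Exponentially Many Minimal Collider Paths \\ in Maximal Ancestral Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof that the Markov equivalence criterion of \cite{zhao} can
involve exponentially many paths, by exhibiting a maximal ancestral graph with $n$
vertices and at least $3^{\lfloor n/3\rfloor}$ minimal collider paths.
\end{abstract}

A \emph{collider path} is a path on which two arrowheads meet at every non-endpoint.
Following \cite{zhao}, we call it \emph{minimal} if deleting one or more
non-endpoints from its vertex sequence never leaves a collider path. These paths
matter because of the following result, quoted only as motivation:

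\begin{theorem} {\bf (Zhao, Zheng, Liu)}
For maximal ancestral graphs on a common vertex set, having the same minimal
collider paths is necessary and sufficient for Markov equivalence.
\end{theorem}

\cite{supp} state that a graph may have exponentially many such paths, and obtain a
super-polynomial lower bound from a subdivided complete graph. We keep their idea of
making every edge bi-directed, but apply it to a chain of layers. This is a standard
example of a graph with many induced paths, called a \emph{braid} by \cite{ms}; our
contribution is only to use it here.

\begin{theorem}\label{main}
For every $n\ge 6$ there is a maximal ancestral graph with $n$ vertices and at least
$3^{\lfloor n/3\rfloor}$ minimal collider paths.
\end{theorem}

\begin{figure}[h]
\centering
\begin{tikzpicture}[x=2.1cm, y=0.9cm, >=stealth]
\foreach \i in {1,2,3,4}{
  \foreach \a in {1,2,3}{
    \node[circle, draw, inner sep=3.5pt] (v\i\a) at (\i,\a) {};}
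  \node at (\i,0.3) {$V_{\i}$};}
\foreach \i/\j in {1/2,2/3,3/4}{
  \foreach \a in {1,2,3}{
    \foreach \b in {1,2,3}{
      \draw[<->, gray] (v\i\a) -- (v\j\b);}}}
\draw[<->, very thick] (v12) -- (v23);
\draw[<->, very thick] (v23) -- (v31);
\draw[<->, very thick] (v31) -- (v42);
\end{tikzpicture}
\caption{The layered graph for $n=12$, with one minimal collider path in bold.}
\label{layers}
\end{figure}

\noindent\emph{Proof.}
Among $n$ vertices choose $k=\lfloor n/3\rfloor$ disjoint sets $V_1,\ldots,V_k$ of
size three. Put an edge $a\lra b$ whenever $a\in V_i$ and $b\in V_{i+1}$, and no
other edges (Figure~\ref{layers}). Like every bi-directed graph, this is a maximal
ancestral graph. It is ancestral because it has no directed or undirected edges. It
is maximal because every path between two non-adjacent vertices contains a collider,
so that they are m-separated given the empty set.

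Each of the $3^k$ sequences
\[ \langle v_1,\ldots,v_k\rangle \in V_1\times\cdots\times V_k \]
is a bi-directed path, hence a collider path, and no two have the same vertex set.
Each is minimal: deleting non-endpoints places some $v_i$ next to some $v_j$ with
$j\ge i+2$, and these two vertices are not adjacent. \hfill$\Box$

\medskip

The proof is complete; we close with two remarks on the strength of the bound.

First, it implies the bound of \cite{supp}, and our graph, like theirs, is
bi-partite and bi-directed. They count $m!/2$ paths, where $m(m+1)/2\le n$. Since
$j\le 3^{j/3}$ for every positive integer $j$,
\[ m!/2 \;\le\; \tfrac12\, 3^{(2+\cdots+m)/3} \;\le\; \tfrac12\, 3^{(n-1)/3}
   \;<\; 3^{(n-2)/3} \;\le\; 3^{\lfloor n/3\rfloor}. \]
As $m\le\sqrt{2n}$, their count is only $\exp(O(\sqrt n\log n))$, and their journal
article \citep{ars} describes the growth as super-polynomial. Theorem~\ref{main}
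gives growth that is exponential in $n$ itself.

Second, the base $3^{1/3}$ cannot be increased, even if all types of edge are
allowed. Fix distinct vertices $x,y$ of an ancestral graph on $n\ge4$ vertices. Form
an undirected graph $H$ from those edges that have an arrowhead at each of their ends
outside $\{x,y\}$. The collider paths between $x$ and $y$ are exactly the paths
between $x$ and $y$ in $H$. A minimal one is induced in $H$, since a chord would
allow vertices to be deleted. By \citet[Corollary~2.2]{ms}, two vertices of an
undirected graph on $n\ge4$ vertices are joined by at most $3^{(n-2)/3}$ induced
paths. Summing over $x,y$, the ancestral graph has at most
$\binom n2\, 3^{(n-2)/3}$ minimal collider paths.

\end{document}
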